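# Shaping filters assign the stability and the in-band frequency response of time-regularized reset loops independently

Claude

*Autonomous unpublished manuscript*

## Abstract

A shaping filter sets the phase advantage and the higher-order harmonics of a generalized first-order reset element. It also changes the closed-loop dynamics, so its stability is normally tested after the design, and the test may fail. This paper shows that the two requirements can be met independently when resets are separated by a positive dwell time, however small. For every compact family of finite-dimensional loops with stable base linear systems, any desired shaping filter can be reproduced, to any accuracy on any bounded band, by one filter that makes all the loops exponentially input-to-state stable. The construction can also make the closed loop linear in steady state, to any accuracy, for all multi-sines in a low-frequency band. In a second band it enforces exactly two resets per period at a prescribed phase, provided that periodic resetting is stable there and the half-period exceeds the dwell time. This response has a closed form and attracts an arbitrarily large set of initial loop states. The cost is noise amplification. For loops of order $N$ with all base linear poles at one point, the least worst-case peak gain of a stabilizing filter, relative to its gain at an active frequency, is $N!$ up to a factor exponential in $N$.

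## 1. Introduction

Reset control is used to obtain phase lead that linear time-invariant (LTI) filters can supply only together with additional gain. The idea began with the integrator of Clegg (1958). Its common present form is the generalized first-order reset element (GFORE) of Guo et al. (2009), which is tuned with the sinusoidal-input describing function and its higher-order counterparts (HOSIDFs). The closed-loop version of this method assumes two resets per period (Saikumar et al., 2021).

A shaping filter in the triggering path moves the reset instants. Karbasizadeh et al. (2020) used it to confine the nonlinearity to a band, after observing that the jumps vanish when the trigger is in phase with the reset state. Zhang and HosseinNia (2024) and Natu et al. (2026) tuned such filters to remove multiple resets. Hosseini et al. (2026) derived coefficient conditions under which a filter of order $p$ gives the HOSIDFs a low-frequency slope of $40(p+1)$ dB/dec. They examined superposition with a six-tone simulation and checked the number of resets and the stability of their particular design. They left stability synthesis outside the scope of their work.

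The available stability results for shaped loops are sufficient tests for a given filter, based on the $H_\beta$ condition (Beker et al., 2004; Dastjerdi et al., 2023; Hosseini and HosseinNia, 2025). They do not say which describing functions are compatible with stability, or how to repair a filter that destabilizes the loop. This paper answers both questions on bounded frequency bands, for loops with time regularization (Nešić et al., 2008; Baños and Barreiro, 2012).

There are three contributions. First, if the base linear system (BLS) is stable, then stability places no restriction on the in-band response of the shaping filter, up to an arbitrarily small error. One filter serves a whole compact family of plants, and the rest of the controller is unchanged. Second, selective activation is proved for the closed loop itself. The loop is nearly linear for all multi-sines in one band. Under an explicit condition on periodic resetting, it has an attracting two-reset response in another band. Third, the worst-case noise amplification that stability requires is shown to grow factorially with the loop order.

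The construction uses an impulse response that fits inside the dwell time and nearly annihilates the closed-loop modes. Cancelling modes with a finite impulse response is the idea behind input shaping (Singer and Seering, 1990). Here it hides the effect of each reset from the next triggering decision.

Section 2 gives the model. Section 3 solves the stability synthesis problem, and Section 4 treats superposition and the two-reset response. Section 5 determines the cost, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

This section describes the shaped reset loop in the time domain and recalls the frequency-domain description of the GFORE.

### 2.1 Reset element and closed loop

The GFORE is

$$
\dot x_r=-\omega_r x_r+u_1,\qquad x_r(t_k^+)=\gamma x_r(t_k),\qquad u_r=\omega_r x_r+D_ru_1, \tag{1}
$$

with fixed $\omega_r>0$ and $\gamma\in(-1,1)$. It is connected to a plant and to LTI pre-, post- and parallel filters, with no feedthrough from $u_r$ to $u_1$. Let $x\in\mathbb R^N$ contain $x_r$ followed by all the linear states, and let $b$ be the first unit vector. Then

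$$
\dot x=Ax+Bw,\qquad u_1=C_ux+D_uw,\qquad x(t_k^+)=Jx(t_k), \tag{2}
$$

where

$$
J=I-(1-\gamma)bb^\top,\qquad C_u=b^\top(A+\omega_rI),\qquad D_u=b^\top B,\qquad C_ub=0. \tag{3}
$$

The continuous input $w$ collects the reference $r$, the disturbances and the sensor noise. A pair $(A,B)$ satisfying (3) is called a *loop*, and its BLS is (2) without resets. Throughout, $\mathcal S$ is a compact set of loops of order $N$.

A *shaping filter* $C_s$ is a real, proper, finite-dimensional LTI system with a Hurwitz state matrix and state $x_z$. Its zeros are unrestricted. The reset-triggering signal is

$$
e_r=C_su_1+\nu, \tag{4}
$$

where $\nu$ is a continuous noise. By (3), $u_1$ and $e_r$ are continuous.

Resets are time-regularized with a dwell time $\tau>0$:

$$
t_{k+1}=\min\{t\ge t_k+\tau:\ e_r(t)=0\}. \tag{5}
$$

The first reset is the first zero of $e_r$ in $[t_{\rm on},\infty)$, where $t_{\rm on}\in[0,\tau]$ is part of the initial condition. Solutions exist for all $t\ge0$, are unique, and are taken left-continuous. A time $t$ is *armed* if there is no reset in $(t-\tau,t)$. Only the values of $e_r$ at armed times affect the solution.

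For a given $\lambda>0$, write $\|f\|_t=\sup_{0\le s\le t}e^{\lambda s}|f(s)|$.

**Definition 1.** The filter $C_s$ *stabilizes* $\mathcal S$ if there are $K,\lambda>0$ such that every solution $X=(x,x_z)$ of every loop in $\mathcal S$ satisfies

$$
\|X\|_t\le K\big(|X(0)|+\|w\|_t+\|\nu\|_t\big),\qquad t\ge0. \tag{6}
$$

This is global exponential input-to-state stability, uniformly over $\mathcal S$. It remains valid when $\lambda$ is decreased, so we always take $\lambda<1$. The value of $K$ may change from line to line.

### 2.2 Describing functions

Let $R(s)=\omega_r/(s+\omega_r)+D_r$ and $\varphi(\omega)=\arg C_s(j\omega)$. The describing functions of (1) are (see Hosseini et al., 2026)

$$
H_1=R(j\omega)+\frac{2j\omega\,\omega_r\,\Omega\,\Upsilon}{\pi(\omega_r+j\omega)(\omega^2+\omega_r^2)},\qquad
|H_n|=\frac{|\omega_r+j\omega|}{|\omega_r+jn\omega|}\,|H_1-R(j\omega)| \tag{7}
$$

for odd $n\ge3$, where

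$$
\Upsilon=e^{j\varphi}(\omega\cos\varphi+\omega_r\sin\varphi),\qquad
\Omega=\frac{(1-\gamma)(1+e^{-\pi\omega_r/\omega})}{1+\gamma e^{-\pi\omega_r/\omega}}. \tag{8}
$$

The dwell time does not affect these formulas for $\omega<\pi/\tau$. The reset is *active* at $\omega$ if $\Upsilon(\omega)\neq0$. The order-$p$ filters of Hosseini et al. (2026) have $|\Upsilon|\sim c\,\omega^{2p+1}$ as $\omega\to0$, with $c>0$.

## 3. Shaping Filter Design for Closed-Loop Stability

The filter is built as a sum $C_s=C_0+V$. The first term provides stability, and the second provides the frequency response. We begin with a choice of $C_0$ that needs no plant model.

**Lemma 1.** *If $A$ is Hurwitz for every loop in $\mathcal S$, then $C_0(s)=1/(s+\omega_r)$ stabilizes $\mathcal S$.*

**Proof:** By compactness, there is $\lambda>0$ with $2\lambda<\min(1,\omega_r)$ and $|e^{At}|\le Ke^{-2\lambda t}$ on $\mathcal S$. Let $\dot\zeta=-\omega_r\zeta+u_1$ realize $C_0$, and put $z=x_r-\zeta$. At a reset $\zeta=-\nu$, so

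$$
\dot z=-\omega_rz,\qquad z(t_k^+)=\gamma z(t_k)+(1-\gamma)\nu(t_k).
$$

Since resets are at least $\tau$ apart,

$$
\|z\|_t\le|z(0)|+\frac{2}{1-e^{-(\omega_r-\lambda)\tau}}\max_{t_k<t}e^{\lambda t_k}|\nu(t_k)|. \tag{9}
$$

The signal $x-bz$ has no jumps, and

$$
\tfrac{d}{dt}(x-bz)=A(x-bz)+(A+\omega_rI)bz+Bw. \tag{10}
$$

Together, (9) and (10) give (6). ∎

This filter has $\Upsilon\equiv0$ and hence no phase advantage. We next identify filters that can be added to it without harm. For an integrable function $v_0$ supported in $[0,\tau]$, let $\hat v_0$ be its Laplace transform, so that $\hat v_0(A)=\int_0^\tau v_0(t)e^{-At}dt$.

**Definition 2.** A strictly proper filter $V$ with all poles at $-1$ is *$\delta$-silent* on $\mathcal S$ if its impulse response is $v_0+v_1$, where $v_0$ is integrable and supported in $[0,\tau]$, and

$$
|\hat v_0(A)|\le\delta\ \text{ on }\mathcal S,\qquad \int_0^\infty e^{\lambda t}|v_1(t)|\,dt\le\delta. \tag{11}
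$$

There is no bound on $v_0$ itself, so a silent filter may have a large gain.

**Lemma 2.** *Let any shaping filter $C_0$ stabilize $\mathcal S$ with rate $\lambda$. There is $\delta_0>0$ such that $C_0+V$ stabilizes $\mathcal S$ for every $\delta_0$-silent $V$.*

**Proof:** Let $V$ be $\delta$-silent, let $y$ be its output, and put $c=\max_{\mathcal S}|C_u|$. If $t\ge\tau$ is armed, then for $0\le s<\tau$,

$$
x(t-s)=e^{-As}x(t)-\int_{t-s}^te^{A(t-s-\sigma)}Bw(\sigma)\,d\sigma .
$$

Thus $(v_0*u_1)(t)$ equals $C_u\hat v_0(A)x(t)$ plus a term bounded by a multiple of $\max_{[t-\tau,t]}|w|$. Adding $v_1*u_1$ and the free response of $V$ gives

$$
e^{\lambda t}|y(t)|\le2c\delta\|x\|_t+K_V\big(|X(0)|+\|w\|_t\big)\qquad\text{at armed } t, \tag{12}
$$

where $K_V$ may depend on $V$. After enlarging $K_V$, this also holds for $t\le\tau$, because $\|x\|_t\le K(|x(0)|+\|w\|_t)$ there.

Fix $t$. Define a continuous signal $\bar y$ on $[0,t]$ by setting $\bar y=y$ at armed times. On each completed interval $(t_k,t_k+\tau)$, let $e^{\lambda s}\bar y(s)$ be affine. On an unfinished one, let it be constant. Then $\|\bar y\|_t$ is bounded by the right side of (12).

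The loop with filter $C_0$ and noise $\nu+\bar y$ has the same triggering signal at armed times. It therefore has the same solution on $[0,t]$. Apply (6) to that loop. If $2Kc\delta\le\frac12$, the term containing $\|x\|_t$ is absorbed by the left side. This bounds $x$ and the state of $C_0$ as required. The bound on the state of $V$ follows because $\lambda<1$. ∎

It remains to show that silent filters can have any frequency response. We use Mergelyan's theorem (Rudin, 1987, Theorem 20.5): on a compact planar set with connected complement, every continuous function that is analytic in the interior is a uniform limit of polynomials.

Suppose that no loop in $\mathcal S$ has an eigenvalue on the imaginary axis. All eigenvalues then lie in the interior of a set $\Lambda$ made of at most two closed rectangles, one in each open half-plane and each symmetric about the real axis. Let

$$
Q=\{s:\ |\mathrm{Re}\,s|\le d,\ |\mathrm{Im}\,s|\le\hat\omega\},\qquad E=Q\cup j\mathcal B\cup(-j\mathcal B), \tag{13}
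$$

where $\hat\omega>0$, $0<d<\lambda$, $Q\cap\Lambda=\emptyset$, and $\mathcal B\subset(\hat\omega,\infty)$ is compact or empty.

**Lemma 3.** *Let $f$ be continuous on $E$ and analytic inside $Q$, with $f(\bar s)=\overline{f(s)}$. For every $\delta>0$ and every integer $q\ge1$, there is a $\delta$-silent $V$ with $|V(s)-f(s)|\le\delta|s|^q$ on $E$.*

**Proof:** Choose a smooth $\rho\ge0$ with unit integral and compact support in $(0,\tau)$. Take the support so close to zero that $\hat\rho$ does not vanish on $\Lambda\cup E$. This set has connected complement. Hence there are polynomials $P_i$ that tend uniformly to $0$ on $\Lambda$ and to $f/\hat\rho$ on $E$. By symmetry they can be taken real.

Put $v_{0,i}=P_i(d/dt)\rho$. This function is supported in $[0,\tau]$, and $\hat v_{0,i}=P_i\hat\rho\to f$ on $E$. Moreover,

$$
\hat v_{0,i}(A)=\frac1{2\pi j}\oint_{\partial\Lambda}P_i(s)\hat\rho(s)(sI-A)^{-1}ds\to0
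$$

uniformly on $\mathcal S$, because the resolvent is bounded on $\partial\Lambda\times\mathcal S$.

The functions $t^ke^{-t}$ span a dense subspace of $L^1(e^{\lambda t}dt)$. Indeed, a bounded function orthogonal to every $t^ke^{-(1-\lambda)t}$ has a Laplace transform that vanishes to infinite order at $1-\lambda$, so it is zero. Approximate $v_{0,i}$ within $1/i$ by an element of this span, and call its transform $V_i$. Then $V_i$ is $\delta_i$-silent with $\delta_i\to0$. Also $V_i\to f$ uniformly on $E$, since $E\subset\{\mathrm{Re}\,s>-\lambda\}$.

By Cauchy's estimates, the first $q$ Taylor coefficients of $V_i-f$ at zero tend to zero. No nonzero combination of $(s+1)^{-1},\dots,(s+1)^{-q}$ vanishes to order $q$ at zero. We can therefore cancel these $q$ coefficients by adding a real combination whose weights tend to zero. After this correction, $(V_i-f)/s^q$ is analytic inside $Q$ and tends to zero uniformly on $\partial Q$ and on $\pm j\mathcal B$. The maximum principle completes the proof. ∎

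**Theorem 1.** *Let $\tau>0$, and let $\mathcal S$ be a compact set of loops. Assume one of the following:*

1. *Every loop in $\mathcal S$ has a Hurwitz matrix $A$.*
2. *No loop in $\mathcal S$ has an eigenvalue on the imaginary axis, and some shaping filter stabilizes $\mathcal S$.*

*Then, for every desired shaping filter $C_d$, all $\bar\omega,\varepsilon>0$ and every integer $q\ge1$, there is a shaping filter $C_s$ that stabilizes $\mathcal S$ and satisfies*

$$
|C_s(j\omega)-C_d(j\omega)|\le\varepsilon\,\omega^q,\qquad 0\le\omega\le\bar\omega. \tag{14}
$$

**Proof:** By Lemma 1, the first assumption implies the second. Let $C_0$ stabilize $\mathcal S$. In (13), take $\hat\omega=\bar\omega$ and $\mathcal B=\emptyset$, with $d$ so small that $f=C_d-C_0$ has no pole in $Q$. Lemma 3 with $\delta=\min(\delta_0,\varepsilon)$ gives $V$. By Lemma 2, $C_s=C_0+V$ has the required properties. ∎

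If $C_d$ has no zero on $j[0,\bar\omega]$, then (14) changes $\varphi$ and $\Upsilon$ by $O(\varepsilon\omega^q)$. All describing functions in (7) are therefore reproduced on the band. With $q=2p+2$, the slope of $40(p+1)$ dB/dec is retained exactly.

As an example, consider one loop with Hurwitz characteristic polynomial $\chi$, and suppose that a phase $\varphi_0$ is required at a frequency $\omega_0<\pi/\tau$. For an integer $q\ge0$, take $C_0=1/(s+\omega_r)$ and

$$
\hat v_0(s)=(c_1+c_2s)\,s^q\,\chi(s)\left(\frac{1-e^{-s\ell}}{s\ell}\right)^{N+q+2},\qquad \ell=\frac{\tau}{N+q+2}. \tag{15}
$$

Then $v_0$ is supported in $[0,\tau]$, and $\hat v_0(A)=0$ by the Cayley–Hamilton theorem. The equation $C_0(j\omega_0)+\hat v_0(j\omega_0)=e^{j\varphi_0}$ determines the real numbers $c_1$ and $c_2$. The factor $s^q$ gives $\Upsilon=O(\omega^q)$. Approximating $v_0$ as in Lemma 3 yields a finite-dimensional stabilizing filter.

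The next section uses the magnitude of $C_s$, which (7) leaves free, to control the actual closed-loop response.

## 4. Closed-Loop Superposition Law and Two-Reset Response

In this section every loop in $\mathcal S$ has a Hurwitz matrix $A$, and $x_{\rm bl}$ denotes the steady-state response of its BLS. Let $U(s)$ be the BLS transfer function from $r$ to $u_1$. We seek linear behavior on a band $[0,\omega_L]$ and reset action on a compact set $\mathcal B\subset(\omega_L,\pi/\tau)$.

**Assumption 1.** For every loop in $\mathcal S$ and every $\omega\in\mathcal B$, we have $U(j\omega)\neq0$, and $e^{A\pi/\omega}J$ has spectral radius less than one.

The second condition is the usual test for stability under periodic resets (Baños et al., 2011). The following lemma lists the possible two-reset responses. It is a calculation of Tsypkin type (Tsypkin, 1984), in the impulsive description of Buitenhuis et al. (2020).

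**Lemma 4.** *Under Assumption 1, let $r=\sin\omega t$ be the only input, with $\omega\in\mathcal B$ and $T=\pi/\omega$. Impose resets at the times $t_*+kT$, where $\omega t_*+\arg U(j\omega)+\theta=0$. The unique $2T$-periodic solution of (2) satisfies $x(t+T)=-x(t)$ and*

$$
x(t)=x_{\rm bl}(t)+\xi\,e^{A(t-t_*)}(I+e^{AT})^{-1}b,\qquad t_*<t\le t_*+T, \tag{16}
$$

$$
\xi=\frac{(1-\gamma)\,|U(j\omega)|\,(\omega\cos\theta+\omega_r\sin\theta)}{(\omega^2+\omega_r^2)\,\big(1-(1-\gamma)\kappa\big)},\qquad \kappa=b^\top e^{AT}(I+e^{AT})^{-1}b. \tag{17}
$$

**Proof:** The antiperiodic extension of (16) obeys the flow equation and jumps by $\xi b$ at $t_*$. The reset law requires $\xi=-(1-\gamma)(b^\top x_{\rm bl}(t_*)-\kappa\xi)$, and

$$
b^\top x_{\rm bl}(t_*)=-|U(j\omega)|\,\frac{\omega\cos\theta+\omega_r\sin\theta}{\omega^2+\omega_r^2}.
$$

Further, $1-(1-\gamma)\kappa=\det(I+e^{AT}J)/\det(I+e^{AT})\neq0$. This gives (17). Uniqueness follows from Assumption 1. ∎

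We say that a solution *converges* to (16) if its reset instants and its states at those instants approach those of (16) exponentially, after a shift of index. All states other than $x_r$ then converge in the usual sense.

**Theorem 2.** *Let $\tau>0$, let $\mathcal S$ be a compact set of loops with Hurwitz $A$, and let Assumption 1 hold. Let $\varphi_d:\mathcal B\to\mathbb R$ be continuous. For every $\varepsilon>0$ and every integer $q\ge1$, there is one shaping filter $C_s$ with the following properties.*

*(a) It stabilizes $\mathcal S$, and $|\arg C_s(j\omega)-\varphi_d(\omega)|\le\varepsilon$ on $\mathcal B$, modulo $2\pi$.*

*(b) Let $\nu=0$, and let $w$ be a multi-sine with any number of tones, all in $[0,\omega]$, where $\omega\le\omega_L$. For every loop in $\mathcal S$ and every initial condition,*

$$
\limsup_{t\to\infty}|x(t)-x_{\rm bl}(t)|\le\varepsilon\,\omega^q\sup_{t}|w(t)|. \tag{18}
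$$

*(c) Let $\nu=0$, and let $r=\sin\omega t$ be the only input, with $\omega\in\mathcal B$. Every loop in $\mathcal S$ has a periodic solution with exactly two resets per period. It is given by (16) for some $\theta$ with $|\theta-\varphi_d(\omega)|\le\varepsilon$. Every solution with $|x(0)|\le1/\varepsilon$ and $x_z(0)=0$ converges to it.*

*(d) Suppose also that the unforced loops (2) are exponentially stable, uniformly over $\mathcal S$ and over all reset sequences with spacing at least $\tau$. Then every solution in (c) converges, whatever its initial condition.*

**Proof:** See Appendix A.

The case $\mathcal B=\emptyset$ is allowed, so stability and (b) do not depend on Assumption 1. Since $x_{\rm bl}$ is linear in $w$, (18) is a closed-loop superposition law. With $\omega=0$, it also excludes limit cycles under constant inputs.

**Remark 1.** The hypothesis of (d) holds if each loop has a matrix $P=P^\top>0$ with $A^\top P+PA<0$ and $Pb=b$. This is the $H_\beta$ condition with $\beta=0$. In that case $x^\top Px$ does not increase at any reset, and compactness gives uniformity.

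**Remark 2.** In (c), the phase $\theta$ is measured from the BLS input to the reset element. The exact response is therefore (16), which in general differs from the usual closed-loop HOSIDF approximation. The signal $e_r$ may have further zeros during the dwell time, but these cause no reset.

Theorem 2 reduces tuning to a scalar search at each frequency. For one loop, let $S(\theta,\omega)$ be the peak tracking error of (16), that is, its pseudo-sensitivity. By Lemma 4, no triggering law that produces a $2T$-periodic response with two equally spaced resets can improve on $S_{\rm opt}(\omega)=\min_\theta S(\theta,\omega)$.

**Corollary 1.** *For one loop satisfying the hypotheses of Theorem 2 and any $\varepsilon>0$, there is a stabilizing shaping filter whose two-reset response has pseudo-sensitivity at most $S_{\rm opt}(\omega)+\varepsilon$ for all $\omega\in\mathcal B$ outside a set of measure at most $\varepsilon$.*

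**Proof:** The function $S$ is periodic in $\theta$ and uniformly continuous. Hence a piecewise constant phase attains $S_{\rm opt}$ within $\varepsilon/2$. Remove small open neighborhoods of its finitely many breakpoints from $\mathcal B$, and apply Theorem 2 with a sufficiently small tolerance. ∎

## 5. Noise Amplification of Stabilizing Shaping Filters

The filters constructed above can be large outside the design band, much as generalized hold functions obtain design freedom at the expense of high-frequency behavior (Feuer and Goodwin, 1994). This section shows that, in the worst case, no construction avoids this.

Fix $\alpha>0$, a frequency $0<\omega_0<\pi/\tau$, and a phase $\varphi_0$ at which the reset is active:

$$
\omega_0\cos\varphi_0+\omega_r\sin\varphi_0\neq0. \tag{19}
$$

Scaling $C_s$ does not move the zeros of $C_su_1$, so noise amplification is measured relative to the gain at $\omega_0$. Define

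$$
\Gamma(\mathcal S)=\inf\Big\{\sup_\omega|C_s(j\omega)|:\ C_s\text{ stabilizes }\mathcal S,\ C_s(j\omega_0)=e^{j\varphi_0}\Big\}.
$$

Let $\Gamma_N$ be the supremum of $\Gamma(\mathcal S)$ over all compact sets of loops with $\det(sI-A)=(s+\alpha)^N$.

**Theorem 3.** *Under (19), there is $K>1$, depending only on $\alpha,\omega_0,\varphi_0,\omega_r,\gamma$ and $\tau$, such that for all sufficiently large $N$,*

$$
K^{-N}N!\le\Gamma_N\le K^NN!. \tag{20}
$$

**Proof:** See Appendix B.

The lower bound allows filters of any order. It is proved by exhibiting a sustained oscillation, which persists if the time regularization is removed.

The two results also combine. Every fixed filter $C_d$ that is active at some frequency below $\pi/\tau$ makes some loop with a stable BLS oscillate. Theorem 1 stabilizes that same loop with a filter arbitrarily close to $C_d$ on any chosen bounded band. Thus finite-accuracy describing-function data on a bounded band cannot, in general, decide stability.

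## 6. Conclusion

For time-regularized GFORE loops with stable base linear dynamics, stability and the in-band response of the shaping filter can be assigned independently, with one filter for a compact family of plants. The construction also gives approximate closed-loop superposition in a low-frequency band. Under Assumption 1 it gives an exact two-reset response in an active band. The worst-case cost is a peak filter gain that grows factorially with the loop order.

The synthesis results need a positive dwell time, and no claim is made for the unregularized reset law. Convergence from every initial condition in the active band is proved only under the hypothesis of Theorem 2(d). The filters may have high order, and the constant in (6) may be large. Finding the least noise amplification for one measured plant is the next step toward implementation.

## Appendix A. Proof of Theorem 2

Take $C_0$ and $\lambda$ from Lemma 1. In (13), take $\hat\omega=\omega_L+2d$, with $d$ so small that $Q$ meets neither $\Lambda$ nor $j\mathcal B$. For a large number $\mu$, define $f=0$ on $Q$ and

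$$
f(j\omega)=\mu e^{j\varphi_d(\omega)}-C_0(j\omega),\qquad\omega\in\mathcal B,
$$

and extend $f$ by conjugation. For any $\delta\le\min(1,\delta_0)$, Lemma 3 gives a $\delta$-silent $V$ such that $C_s=C_0+V$ satisfies

$$
|V(s)|\le\delta|s|^q\ \text{ on }Q,\qquad |C_s(j\omega)-\mu e^{j\varphi_d(\omega)}|\le1\ \text{ on }\mathcal B. \tag{21}
$$

Below, constants $K$ are independent of $\mu$, $\delta$, $V$, the loop, the input frequency and the solution. Constants $c_0$ may depend on all of these. Part (a) follows from Lemma 2 and (21) when $\mu$ is large.

### A.1 The linear band

Put $W=V/s^q$. By (21) and Cauchy's estimate, $|W|+|W'|\le K\delta$ on $j[-\omega_L-d,\omega_L+d]$. Multiply $W(j\,\cdot)$ by a fixed smooth cutoff that is supported in this interval and equals one on $[-\omega_L,\omega_L]$. The product has Sobolev $H^1$ norm at most $K\delta$. By Plancherel's theorem and the Cauchy–Schwarz inequality, it is the Fourier transform of a function with $L^1$ norm at most $K\delta$.

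Let $u_{\rm bl}=C_ux_{\rm bl}+D_uw$, and let $y_{\rm bl}$ be the steady-state response of $V$ to it. Bernstein's inequality states that $\sup|\dot g|\le\omega\sup|g|$ for a multi-sine $g$ with frequencies at most $\omega$ (Boas, 1954, Chapter 11). Hence

$$
\sup|y_{\rm bl}|\le K\delta\sup|u_{\rm bl}^{(q)}|\le K\delta\,\omega^q\sup|w|. \tag{22}
$$

The deviation $\tilde x=x-x_{\rm bl}$ obeys $\dot{\tilde x}=A\tilde x$ between resets. If $y$ is the output of $V$, then $y-y_{\rm bl}$ is a response of $V$ to $C_u\tilde x$. The computation leading to (12) gives

$$
e^{\lambda t}|y(t)-y_{\rm bl}(t)|\le K\delta\|\tilde x\|_t+c_0\qquad\text{at armed }t.
$$

Now (9) holds with $y$ in place of $\nu$, and $\tilde x-bz$ obeys (10) with $w=0$. Therefore

$$
\|\tilde x\|_t\le c_0+Ke^{\lambda t}\sup|y_{\rm bl}|+K\delta\|\tilde x\|_t .
$$

For small $\delta$, this implies $\limsup|\tilde x|\le2K\sup|y_{\rm bl}|$. Decreasing $\delta$ further and using (22) proves (b). This choice of $\delta$ does not depend on $\mu$.

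### A.2 The active band

Let $T=\pi/\omega$, $\tilde x=x-x_{\rm bl}$ and $\tilde x_k=\tilde x(t_k)$. The jump at $t_k$ is $\xi_kb$, where $\xi_k=-(1-\gamma)b^\top(\tilde x_k+x_{\rm bl}(t_k))$. Also

$$
\tilde x_{k+1}=e^{A(t_{k+1}-t_k)}\big(J\tilde x_k+(J-I)x_{\rm bl}(t_k)\big). \tag{23}
$$

By linearity of the flow,

$$
e_r(t)=e_{\rm bl}(t)+\sum_{t_i<t}\xi_i\,h(t-t_i)+e_0(t). \tag{24}
$$

Here $e_{\rm bl}=a\sin\omega(t-s_0)$ is the steady-state trigger without resets. Its amplitude satisfies $a=|C_s(j\omega)U(j\omega)|\ge\mu/K$. The term $e_0$ is the transient without resets, and $|e_0(t)|\le c_0e^{-\lambda t}$. Finally, $h=c_s*m$, where $c_s$ is the impulse response of $C_s$ and $m(t)=C_ue^{At}b$.

For $t\ge\tau$, we have $(v_0*m)(t)=C_u\hat v_0(A)e^{At}b$. The rest of $c_s$ has norm at most $K$ in $L^1(e^{\lambda t}dt)$, and $m(0)=0$. Thus

$$
|h(t)|+|\dot h(t)|\le Ke^{-\lambda t},\qquad t\ge\tau. \tag{25}
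$$

If $x_z(0)=0$, then

$$
e_0(t)=\int_0^tc_s(\sigma)C_ue^{A(t-\sigma)}\tilde x(0)\,d\sigma-\int_t^\infty c_s(\sigma)u_{\rm bl}(t-\sigma)\,d\sigma,
$$

and the same splitting of $c_s$ gives

$$
|e_0(t)|\le K(1+|x(0)|),\qquad t\ge\tau. \tag{26}
$$

So the first term of (24) grows with $\mu$, while the bounds on the others do not.

Define windows $I_k=[s_0+kT-\eta,\ s_0+kT+\eta]$. Choose $\eta>0$ so that, for all $\omega\in\mathcal B$,

$$
2\eta<\tau<T-2\eta,\qquad \omega\eta\le\min(\varepsilon/2,\pi/3). \tag{27}
$$

We also require that every product of $k$ matrices $e^{A\Delta}J$, each with its own $\Delta\in[T-2\eta,T+2\eta]$, have norm at most $K\varrho^k$ for a fixed $\varrho\in[e^{-\lambda\tau},1)$. This holds for small $\eta$. Indeed, by Assumption 1 the discrete Lyapunov equation for $e^{AT}J$ has a positive definite solution that is continuous on the compact set $\mathcal S\times\mathcal B$.

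A constant $M$, independent of $\mu$, is fixed in Step 1. Call a solution *regular* if, after a shift of index, $t_k\in I_k$ and $|\tilde x_k|\le M$ for all large $k$.

**Step 1: the solutions in (c) and (d) are regular.** Let $|x(0)|\le1/\varepsilon$ and $x_z(0)=0$. Suppose that $t\ge\tau$ is armed and that $|\tilde x_i|\le M$ at all earlier resets. For large $\mu$, (24)–(26) give

$$
|e_r(t)-e_{\rm bl}(t)|\le K(1+M+1/\varepsilon)<a\sin\omega\eta. \tag{28}
$$

While (28) holds, resets after time $\tau$ occur only in windows. By (27), the dwell time after such a reset ends between its window and the next one. The next window must then contain a reset, since otherwise $e_r$ would have opposite signs at its two armed endpoints. Successive resets therefore lie in successive windows.

At most one reset precedes $\tau$. Since $A$ is Hurwitz, $|\tilde x|\le K(1+|x(0)|)$ up to the first reset at or after $\tau$. From then on, (23) and the product bound give $|\tilde x_k|\le K_1(1+1/\varepsilon)$, with $K_1$ independent of $M$ and $\mu$. Taking $M\ge K_1(1+1/\varepsilon)$ closes the induction on the resets. By (28), resets cannot cease, so the solution is regular.

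Under the hypothesis of (d), $\tilde x$ is a solution of the unforced loop with bounded additive jumps $(J-I)x_{\rm bl}(t_k)$ spaced at least $\tau$ apart. Hence $\limsup|\tilde x|\le K_2$ for every solution and every filter. Take also $M>K_2$. In (24), the term $e_0$ and the contribution of any finite number of early jumps tend to zero. So (28) holds at all late armed times, and every solution is regular.

**Step 2: regular solutions approach each other.** Take two regular solutions, the second marked by primes. Shift the indices so that both are regular for $k\ge0$. Put $\sigma_k=|t_k-t_k'|$ and $\beta_k=|\tilde x_k-\tilde x_k'|$. Constants $K$ may now depend on $M$.

Subtracting the two recurrences (23) gives

$$
\beta_k\le c_0\varrho^k+K\sum_{i=0}^k\varrho^{k-i}\sigma_i,\qquad |\xi_k-\xi_k'|\le K(\beta_k+\sigma_k).
$$

On each window, $|\dot e_{\rm bl}|\ge a\omega/2$. Subtract the two equations (24) at their $k$-th resets. Using (25) and $t_k-t_i\ge(k-i)\tau$, we obtain

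$$
\frac{a\omega}{2}\,\sigma_k\le c_0\varrho^k+K\sum_{i=0}^{k-1}\varrho^{k-i}(\beta_i+\sigma_i+\sigma_k).
$$

Fix $\varrho_1\in(\varrho,1)$, and let $Z_k=\max_{0\le i\le k}\varrho_1^{-i}\sigma_i$. The first estimate gives $\beta_k\le\varrho_1^k(c_0+KZ_k)$. The second then gives $Z_k\le c_0+(K/\mu)Z_k$. For $\mu>2K$, the sequence $Z_k$ is bounded. Hence $\sigma_k$ and $\beta_k$ decay exponentially.

**Step 3: the limit is a two-reset solution.** Since $r(t+T)=-r(t)$, the function $-X(t+T)$ is a regular solution whenever $X$ is. Step 2, applied to this pair, shows that $t_k-kT$ and $(-1)^k\tilde x_k$ converge exponentially. Call the limits $t_*\in I_0$ and $\tilde x_*$.

Passing to the limit in (23) gives an antiperiodic solution of (2) with resets at $t_*+kT$. By Lemma 4 it is (16). Put the shaping filter in the corresponding periodic state. Its output is

$$
e_*(t)=e_{\rm bl}(t)+\sum_{i\in\mathbb Z:\ t_*+iT<t}(-1)^i\xi_*\,h(t-t_*-iT),
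$$

where $\xi_*=\lim(-1)^k\xi_k$. Dominated convergence in (24) shows that $e_*(t_*+kT)=0$ for every $k$.

On $[t_*+\tau,\,t_*+T]$, the sum and its derivative are bounded by $K$, by (25). For large $\mu$, the function $e_*$ therefore has no zero in this interval outside $I_1$, and it is strictly monotone on the part inside $I_1$. Its first zero in the interval is thus $t_*+T$, so the reset law (5) holds.

This periodic solution is regular, so by Step 2 it attracts every regular solution. Choosing $s_0$ with $\omega s_0=-\arg C_s(j\omega)-\arg U(j\omega)$, its phase is $\theta=\arg C_s(j\omega)-\omega(t_*-s_0)$. By (21) and (27), $|\theta-\varphi_d(\omega)|\le\varepsilon$ for large $\mu$. This proves (c) and (d). ∎

## Appendix B. Proof of Theorem 3

Let $T=\pi/\omega_0$. Constants $K$ depend only on the parameters listed in the theorem.

### B.1 Upper bound

Use (15) with $q=0$ and $\chi=(s+\alpha)^N$. Then $\hat v_0(A)=0$ for every loop under consideration. Since $\omega_0\ell<\pi$, the factor $(1-e^{-s\ell})/(s\ell)$ has modulus at least $2/\pi$ at $s=j\omega_0$. Hence $|c_1|+|c_2|\le K^N$.

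Each factor $(s+\alpha)(1-e^{-s\ell})/(s\ell)$ is the transform of a measure of total variation at most $\alpha+2/\ell$. Therefore

$$
\int_0^\tau|v_0|\le\big(|c_1|+2|c_2|/\ell\big)(\alpha+2/\ell)^N\le K^NN!.
$$

Given $\mathcal S$, approximate $v_0$ by a polynomial times $e^{-t}$, as in Lemma 3. Restore the exact value at $j\omega_0$ by adding a small real combination of $(s+1)^{-1}$ and $(s+1)^{-2}$. This gives a $\delta$-silent $V$ for any $\delta>0$. By Lemmas 1 and 2, $C_0+V$ stabilizes $\mathcal S$ when $\delta$ is small. Its peak gain is at most $1/\omega_r+K^NN!+\delta$.

### B.2 Lower bound

We construct loops with a periodic motion in which $u_1$ is extremely close to a sinusoid.

Choose $\theta_0\in(0,\pi/2)$ so that (19) holds for every phase $\theta$ in $\Theta=[\varphi_0-\theta_0,\varphi_0+\theta_0]$. Write $Lg=\dot g+\omega_rg$. Let $p_\theta$ solve

$$
Lp_\theta=\sin(\omega_0t-\theta),\qquad p_\theta(0)=-\gamma p_\theta(T).
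$$

It is a sinusoid plus a multiple of $e^{-\omega_rt}$. Direct calculation gives

$$
p_\theta(0)+p_\theta(T)=\Omega(\omega_0)\,\frac{\omega_0\cos\theta+\omega_r\sin\theta}{\omega_0^2+\omega_r^2},
$$

which is bounded away from zero on $\Theta$. The function $p_\theta$ satisfies the three linear conditions

$$
g(0)+\gamma g(T)=0,\qquad Lg(0)+Lg(T)=0,\qquad (Lg)'(0)+(Lg)'(T)=0. \tag{29}
$$

**Approximation.** Let $\mathcal P_N$ be the space of functions $e^{-\alpha t}P(t)$, with $P$ a real polynomial of degree less than $N$. Truncating the Taylor series of $e^{\alpha t}p_\theta$ gives an element of $\mathcal P_N$ within $K^N/N!$ of $p_\theta$ in $C^3[0,T]$. By Hermite interpolation, the three functionals in (29) map $\mathcal P_6$ onto $\mathbb R^3$. Correct the truncation with a fixed right inverse of this map. For $N\ge6$, this gives $g_\theta\in\mathcal P_N$ that is continuous in $\theta$, satisfies (29), and obeys

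$$
\|g_\theta-p_\theta\|_{C^3[0,T]}\le\delta_N:=K^N/N!. \tag{30}
$$

For large $N$, the number $\xi_\theta=g_\theta(0)+g_\theta(T)=(1-\gamma)g_\theta(T)$ is nonzero. Define

$$
k_\theta(t)=\frac{g_\theta(t)+g_\theta(t+T)}{\xi_\theta}\in\mathcal P_N .
$$

Then $k_\theta(0)=1$ and $Lk_\theta(0)=0$.

**The loops.** Identify $\mathcal P_N$ with $\mathbb R^N$ through the basis $k_\theta,\ te^{-\alpha t},\dots,\ t^{N-1}e^{-\alpha t}$. Let $A_\theta$ be the matrix of $d/dt$, and take $B=b$. The characteristic polynomial is $(s+\alpha)^N$. The vector $b$ represents $k_\theta$, and $b^\top g=g(0)$. Hence $C_ug=Lg(0)$ and $C_ub=0$. So $\mathcal S=\{(A_\theta,b):\theta\in\Theta\}$ is a compact set of loops.

With $w=0$, the flow from $g_\theta$ is $x(t)=g_\theta(\cdot+t)$. A reset at time $T$ gives

$$
Jx(T)=g_\theta(\cdot+T)-\xi_\theta k_\theta=-g_\theta .
$$

Resets at the multiples of $T$ thus produce a nonzero antiperiodic motion. Along it, $u_1$ is the antiperiodic extension of $Lg_\theta$ from $[0,T]$. By (29), $u_1$ is continuously differentiable. By (30), the difference $u_1-\sin(\omega_0t-\theta)$ has a piecewise continuous second derivative bounded by $K\delta_N$. It also has zero mean. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients $d_n$ satisfy $\sum_n(1+|n|)|d_n|\le K\delta_N$.

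**The trigger.** Let $C_s$ be any shaping filter with $C_s(j\omega_0)=e^{j\varphi_0}$ and peak gain $\Gamma$. Its periodic response $e_\theta$ to $u_1$ is continuous in $\theta$ and satisfies

$$
\|e_\theta-\sin(\omega_0t+\varphi_0-\theta)\|_{C^1}\le K\Gamma\delta_N .
$$

Suppose that $\Gamma\delta_N\le c$, where $c>0$ is small and independent of $N$. Then $e_\theta(0)$ has opposite signs at the two ends of $\Theta$, so $e_\theta(0)=0$ for some $\theta$. For this value, $|\sin(\varphi_0-\theta)|\le Kc$. Hence $e_\theta$ is within $Kc$ of $\sin\omega_0t$ in $C^1$. It vanishes at the multiples of $T$, and for small $c$ it has no other zero.

Since $\tau<T$, the motion satisfies the reset law (5). It is a nonzero periodic solution with $w=\nu=0$, so $C_s$ does not stabilize $\mathcal S$. Therefore $\Gamma_N\ge c/\delta_N$, which is the lower bound in (20). ∎
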